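\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=0.8in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\textbf{Order-Optimal Formal Entropy Bounds for\\ Stochastic Systems with Lipschitz Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{\textit{abstract:}} Trajectory entropy measures how predictable a stochastic system is. For continuous-state systems with Lipschitz densities on a box, van Zutphen, Delimpaltadakis and Antunes recently bounded it from both sides using interval abstractions. The gap between their bounds is at least of the order of the cell size $\delta$. Under the same regularity, we obtain explicit bounds from the cell-averaged transition matrix instead. Their gap is $o(\delta)$ for every fixed system and horizon $K$, and $O(K\delta^2)$ when the densities are bounded away from zero. We also prove converse results. For every system with slack in its Lipschitz bound, on fine enough uniform grids, no method using the same data can improve the gap by more than a constant times the smaller of the horizon and a mixing time. For large enough Lipschitz constants, the optimal worst-case gap has order $K\min\{1,\delta+K\delta^2\}$, and no method using only the interval abstraction achieves a worst-case gap $o(K\delta)$, even for densities bounded away from zero. For Lipschitz stage costs, the bounds yield entropy-regularized controllers with a certified distance from the best cell-based policy.

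\section{Introduction}

A robot that works beside people should be easy to anticipate, while a patrolling agent should not. Both requirements can be expressed through the entropy of the distribution of trajectories. For finite-state models, this quantity has been optimized over interval Markov chains (IMCs)~\cite{Biondi}, over Markov decision processes (MDPs) with temporal logic constraints~\cite{Savas}, and over interval MDPs~\cite{ZDHA}.

The closest earlier work is that of van Zutphen, Delimpaltadakis and Antunes~\cite{ZDA}, which extends formal entropy guarantees to continuous state spaces. They bound the Kullback--Leibler (KL) divergence of the trajectory distribution to uniform from below through an IMC abstraction, and from above by adding a global or a local discretization correction \cite[Thms.~1--3]{ZDA}. These bounds converge under refinement, but both corrections are of first order in the cell size $\delta$. The upper bounds also require maximizing convex functions over polytopes that can have exponentially many vertices. Less conservative bounds and infinite horizons are left there as future work.

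For a single Lipschitz density, an explicit entropy quantization error of order $\delta\log(1/\delta)$ is given in~\cite{Pichler}, and the effect of small density values on entropy estimation is studied in~\cite{Han}. Quadratic convergence for sufficiently regular densities is classical~\cite{Pardo}. For Markov processes, averaging over cells goes back to Ulam~\cite{Ulam}. Formal error bounds on state distributions, including higher-order schemes, appear in~\cite{Soudjani}, and a posteriori bounds with second-order terms for stationary densities appear in~\cite{Galatolo}. Convergence of uncertain MDP abstractions for temporal logic objectives is studied in~\cite{Gracia}. None of these works certifies trajectory entropy.

The purpose of this paper is to improve the bounds of~\cite{ZDA} and to determine how much further improvement is possible. We first construct upper and lower bounds from the cell-averaged transition matrix (Thm.~\ref{thm:main}). They need no positivity, mixing or additional smoothness, and are computed without optimization. For every fixed system and horizon, the ratio of their gap to that of~\cite{ZDA} tends to zero with $\delta$. For positive densities, a gap $\varepsilon$ in dimension $d$ takes $O(\varepsilon^{-d/2})$ cells, compared with at least order $\varepsilon^{-d}$ in~\cite{ZDA}.

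We then prove three converse results. The first identifies, for each system with slack in its Lipschitz bound and each fixed horizon, the order of the smallest gap that the averaged data allow (Thm.~\ref{thm:instance}). The other two hold for large enough Lipschitz constants. One gives the worst-case order jointly in horizon and cell size (Thm.~\ref{thm:worst}), and the other shows that IMC data cannot give second-order bounds (Thm.~\ref{thm:imc}). Finally, we extend the construction to policy synthesis (Thm.~\ref{thm:control}).

Several ingredients are borrowed. The entropy metric, its recursion and the idea of a correction at every step come from~\cite{ZDA}. Gaining an order by pairing two mean-zero errors is the usual mechanism of Galerkin superconvergence~\cite{Atkinson}, and measuring optimality through indistinguishable inputs is standard in information-based complexity~\cite{Traub}. What must be added is a treatment of vanishing densities, where $t\log t$ is not Lipschitz, precise enough for the upper and lower estimates to match.

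Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:bounds} presents the bounds and their optimality, Section~\ref{sec:control} treats control, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Markov chains and entropy}\label{sec:prelim}

Logarithms are natural, $\lambda$ is Lebesgue measure, $\eta(t):=t\log t$ with $\eta(0)=0$, and $\osc f:=\sup f-\inf f$. We write $\av{f}_B$, $\Var_B$ and $\Cov_B$ for mean, variance and covariance under the uniform distribution on a box $B$.

\subsection{Markov chains}

Consider a Markov chain $\mathcal M$ on $\cX=[0,1]^d$ with initial density $q_0$, transition density $q$ and horizon $K\ge1$. Any other box reduces to this one by an affine map, which preserves the KL divergence to uniform. Put $Qf(x):=\int q(x,y)f(y)\,dy$.

\begin{assumption}\label{ass}
The densities $q_0$ and $q$ are $L$-Lipschitz with respect to the $\ell_1$ norm, for a known $L>0$.
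\end{assumption}

This is the gradient bound of \cite[Assumption~1]{ZDA}, with $L=L_{\nabla q}$, in the integrated form in which it is used there. We denote the class of such systems by $\mathbb M_L$. The letter $C$ denotes constants depending only on $d$ and $L$.

Partition $\cX$ into boxes $\cX_i$, $i\in X=\{1,\dots,|X|\}$, with volumes $\lambda_i$ and sides at most $\delta\le1$, and put $a:=L\delta$. A subscript $i$ on a mean, variance or covariance stands for $\cX_i$. The \emph{uniform grid} consists of $N^d$ cubes of side $\delta=1/N$. The \emph{averaged abstraction} is
\[
\pi_j:=\int_{\cX_j}q_0(y)\,dy,\qquad P_{ij}:=\frac1{\lambda_i}\int_{\cX_i}\int_{\cX_j}q(x,y)\,dy\,dx .
\]
The IMC abstraction of~\cite{ZDA} consists of $\pi$ and of the minimum $\underline P_{ij}$ and maximum $\overline P_{ij}$ of the inner integral over $x\in\cX_i$. As in~\cite{ZDA}, we take the abstraction to be known exactly.

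We treat the initial distribution as an extra row $P_{0j}:=\pi_j$, while $P$ remains the $|X|\times|X|$ matrix. Then $m_{ij}:=P_{ij}/\lambda_j$ is the mean of $q$ on $\cX_i\times\cX_j$, or of $q_0$ on $\cX_j$ if $i=0$. For $f:X\cup\{0\}\to\mathbb R$, let
\[
\Sigma_K(f):=f_0+\sum_{k=0}^{K-1}\sum_{i\in X}(\pi^\top P^k)_i\,f_i .
\]

\subsection{Entropy quantification}

Let $T(x_0,\dots,x_K)=q_0(x_0)\prod_{k=1}^Kq(x_{k-1},x_k)$, and let $U$ be uniform on $\cX^{K+1}$. The quantity of interest is $\KL(T\|U)=\int\eta(T)$. With $h(x):=\int\eta(q(x,y))\,dy$, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(T\|U)=\int\eta(q_0)+\int q_0\cV_0,\qquad \cV_k=h+Q\cV_{k+1},\qquad \cV_K=0 .
\end{equation}

\section{Bounding System Entropy at the Optimal Order}\label{sec:bounds}

\subsection{Bound construction}

We begin with one cell. For $m>0$, define
\[
v_n(m):=\min\Big\{\frac{na^2}{12},\frac{nam}{2}\Big\},\qquad \psi_n(m):=m\log\Big(1+\frac{v_n(m)}{m^2}\Big),
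\]
and set $v_n(0)=\psi_n(0)=0$.

\begin{lemma}[Cell Inequality]\label{lem:cell}
Let $f$ be $L$-Lipschitz on a box $B\subset\mathbb R^n$ with sides at most $\delta$, and let $m=\av f_B$. Then $|f-m|\le na/2$ and $\Var_Bf\le na^2/12$. If $f\ge0$, then
\[
\Var_Bf\le v_n(m),\qquad 0\le\av{\eta(f)}_B-\eta(m)\le\psi_n(m).
\]
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:cell}. \qed

On cubes, keeping only the second entry of the minimum in $v_n$ recovers \cite[Lemma~2]{ZDA}. The first entry makes the error quadratic on cells where the density is not small.

To carry this accuracy through time, we need to know how much $\cV_k$ varies inside a cell. Let $\gamma(P):=\frac12\max_{i,i'}\sum_j|P_{ij}-P_{i'j}|$ be the Dobrushin coefficient. Choose an integer $r\ge1$ and set
\begin{equation}\label{eq:tau}
\gamma_r:=\min\{1,\gamma(P^r)+rda\},\qquad \tau:=\min\{K,\ r/(1-\gamma_r)\},
\end{equation}
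with $r/0=\infty$. Define the constants
\[
M:=\max_{i\in X\cup\{0\},\,j\in X}m_{ij}+da,\qquad H:=\log M,\qquad \Gamma:=\sqrt{16e^{-2}+8H^2},\qquad \sigma:=a\sqrt{d/12}.
\]
Lemma~\ref{lem:cell} gives $q_0,q\le M$, and, applied to all of $\cX$, it gives $1\le M\le1+3dL/2$. For $i\in X\cup\{0\}$, define
\begin{equation}\label{eq:costs}
\begin{aligned}
\ell_i&:=\sum_j\lambda_j\eta(m_{ij}), & b_i&:=\sum_j\lambda_j\psi_{2d}(m_{ij}),\\
s_i&:=\Gamma\sqrt{b_i}+\tfrac12\sigma H\tau,\qquad & c_i&:=\sum_j\lambda_j\sqrt{v_d(m_{ij})}\,s_j .
\end{aligned}
\end{equation}
Here $\ell_i$ is the one-step divergence of the abstraction, and $b_i$ bounds the divergence lost by averaging. The term $c_i$ bounds the effect of the position inside the next cell on the future.

\begin{lemma}[Variation Within a Cell]\label{lem:var}
Under Assumption~\ref{ass}, $0\le\av h_i-\ell_i\le b_i$ and $\Var_i\cV_k\le s_i^2$ for all $i\in X$ and $0\le k\le K$.
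\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:var}. \qed

\begin{theorem}[Averaged Abstraction Bounds]\label{thm:main}
Under Assumption~\ref{ass},
\[
\underline B:=\Sigma_K(\ell)-\Sigma_{K-1}(c)\ \le\ \KL(T\|U)\ \le\ \Sigma_K(\ell+b)+\Sigma_{K-1}(c)=:\overline B .
\]
With $\cE:=\Sigma_K(b)$, the gap $W:=\overline B-\underline B$ satisfies
\begin{equation}\label{eq:width}
W\le(1+2\Gamma)\,\cE+K\big(\Gamma d^2+dH\tau/12\big)a^2 .
\end{equation}
If $a\le1$, then $\cE\ge(K+1)da^2/(12M^2)$, and hence $W\le C\tau\cE$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:main}. \qed

\begin{corollary}[Convergence Rates]\label{cor:rates}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] $W\le CK(\delta+\tau\delta^2)$. For every fixed system and horizon, $W=o(\delta)$ as $\delta\to0$.
\item[(ii)] If $\lambda\{0<f\le t\}\le\Lambda t$ for $f\in\{q_0,q\}$ and all $t>0$, then $W\le C_\Lambda K\delta^2(\log(2/\delta)+\tau)$, where $C_\Lambda$ depends only on $d,L,\Lambda$.
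\item[(iii)] If $q_0,q\ge\underline q>0$, $da\le\underline q/2$ and $r=1$, then $W\le CK\delta^2/\underline q$.
\end{itemize}
\end{corollary}

\textit{Proof:} See Appendix~\ref{apx:rates}. \qed

\begin{remark}\label{rem:compare}
Let $q_0,q\le L_q$. At each of $K+1$ stages, \cite[Thm.~3]{ZDA} adds the correction $\sum_jp_j\log(1+dL\delta^{d+1}/(2p_j))$ for a probability vector with $p_j\le L_q\delta^d$. Its gap to the lower bound \cite[Thm.~1]{ZDA} is therefore at least
\[
(K+1)\log\big(1+da/(2L_q)\big).
\]
The correction in \cite[Thm.~2]{ZDA}, with the gradient bound of \cite[Lemma~3]{ZDA}, is at least $\log(1+(K+1)dL_q^Ka)$. So Corollary~\ref{cor:rates}(i) improves the order of both gaps for every system in $\mathbb M_L$.
\end{remark}

\subsection{Optimality of the bounds}

In this subsection the grid is uniform. For $\mathcal M\in\mathbb M_L$, let $W^*(\mathcal M)$ be the diameter of the set of values $\KL(T'\|U)$ over all systems in $\mathbb M_L$ that have the same $(\pi,P)$ as $\mathcal M$. Any bounds computed from $(\pi,P)$ and valid throughout $\mathbb M_L$ have gap at least $W^*(\mathcal M)$, regardless of computational effort.

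\begin{theorem}[Optimality for Each System]\label{thm:instance}
Let $\vartheta\in(0,1)$. There are $c_*=c_*(d,\vartheta)>0$ and $\delta_0=\delta_0(d,L,K,\vartheta)>0$ such that, for every $\mathcal M\in\mathbb M_{(1-\vartheta)L}$ and every uniform grid with $\delta\le\delta_0$,
\[
c_*\,\cE\ \le\ W^*(\mathcal M)\ \le\ W\ \le\ C\tau\,\cE .
\]
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:instance}. \qed

For a fixed horizon, the computable number $\cE$ thus has the order of the best possible gap, whatever the zero set of $q$ looks like. Some slack $\vartheta$ is necessary. For $d=1$, $L\le2$ and $N\ge2$, the cell means of $q_0(y)=q(x,y)=1+L(y-\frac12)$ force slope $L$ in $y$ everywhere, so $W^*=0$.

The next result lets the horizon grow with the resolution. It shows that the term $K^2\delta^2$, which Corollary~\ref{cor:rates}(i) contains when $\tau=K$, cannot be avoided.

\begin{theorem}[Optimal Worst-Case Gap]\label{thm:worst}
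There are absolute constants $c_\circ>0$ and $N_0$ such that, for $L\ge256$, $N\ge N_0$ and all $K\ge1$,
\[
c_\circ K\min\{1,\delta+K\delta^2\}\ \le\ \sup_{\mathcal M\in\mathbb M_L}W^*(\mathcal M)\ \le\ CK\min\{1,\delta+K\delta^2\}.
\]
The upper estimate is achieved by the interval $[\underline B,\overline B]\cap[0,(K+1)H]$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:worst}. \qed

Finally, a better analysis of the IMC could not have given Corollary~\ref{cor:rates}(iii).

\begin{theorem}[First-Order Barrier for IMCs]\label{thm:imc}
For $L\ge4$, $N\ge4$ and $K\ge1$, there are two systems in $\mathbb M_L$, with densities between $1/2$ and $3/2$ and identical $(\pi,\underline P,\overline P)$, whose values of $\KL(T\|U)$ differ by at least $K\delta/72$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:imc}. \qed

\subsection{Computational considerations}

Evaluating~\eqref{eq:costs} and the vectors $\pi^\top P^k$ takes $O(K|X|^2)$ operations. Computing $\gamma_r$ takes a further $O(r|X|^3)$. This step is optional, since Thm.~\ref{thm:main} also holds with $\tau=K$.

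Appendix~\ref{apx:var} shows that $|\gamma(Q^r)-\gamma(P^r)|\le rda$, where $\gamma(Q^r)$ is the Dobrushin coefficient of the continuous $r$-step kernel. If $\gamma(Q^r)<1$, then $\tau$ is therefore bounded independently of $K$ on all fine enough grids.

\begin{remark}[Infinite Horizon]
If $\gamma_r<1$, then both chains are uniformly ergodic. Let $\varpi$ be the stationary distribution of $P$. Dividing Thm.~\ref{thm:main} by $K$ gives, with $\tau=r/(1-\gamma_r)$ in~\eqref{eq:costs},
\[
\varpi^\top(\ell-c)\le\lim_{K\to\infty}\KL(T\|U)/K\le\varpi^\top(\ell+b+c).
\]
Under the conditions of Corollary~\ref{cor:rates}(iii), this gap is $O(\delta^2)$.
\end{remark}

\section{Near-Optimal Entropy-Regularized Control}\label{sec:control}

\subsection{Preliminaries}

Consider a finite action set $\tilde U$, transition densities $q^u$ and a stage cost $g(x,u)$. As in~\cite{ZDA}, a \emph{cell-based policy} $\mu$ applies the action $\mu_k(i)$ when $x_k\in\cX_i$. For a weight $\beta\in\mathbb R$, we minimize
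\[
\mathcal J(\mu):=\E\sum_{k=0}^{K-1}g(x_k,u_k)+\beta\KL(T^\mu\|U),
\]
where $T^\mu$ is the closed-loop trajectory density. A negative $\beta$ rewards predictability.

Define $P^u,m^u,\ell^u,b^u$ for each action, and let the maximum in $M$ range over actions too. Define $\tau$ by~\eqref{eq:tau} with $r=1$, comparing all pairs of rows of all matrices $P^u$. Define $c^u$ as in~\eqref{eq:costs}, now with
\[
s_j:=\sigma L_g/L+|\beta|\Gamma\max_u\sqrt{b^u_j}+\tfrac12\sigma\tau(\osc g+|\beta|H),
\]
where $L_g$ is an $\ell_1$ Lipschitz constant of every $g(\cdot,u)$.

\subsection{Bound optimization}

With $\beta_\pm:=\max\{\pm\beta,0\}$, introduce the stage costs
\[
\overline f^u_i:=\av{g(\cdot,u)}_i+\beta\ell^u_i+\beta_+b^u_i+c^u_i,\qquad
\underline f^u_i:=\av{g(\cdot,u)}_i+\beta\ell^u_i-\beta_-b^u_i-c^u_i,
\]
omitting $g$ and $u$ for $i=0$. Starting from $\overline V_K=0$, ordinary value iteration gives
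\[
\overline V_k(i):=\min_u\Big\{\overline f^u_i+\sum_jP^u_{ij}\overline V_{k+1}(j)\Big\},\qquad
\overline{\mathcal J}:=\overline f_0+\pi^\top\overline V_0 .
\]
Let $\mu^*$ select the minimizing actions, and define $\underline{\mathcal J}$ in the same way from $\underline f$.

\begin{theorem}[Certified Near-Optimality]\label{thm:control}
Let $q_0$ and every $q^u$ satisfy Assumption~\ref{ass}, and let every $g(\cdot,u)$ be $L_g$-Lipschitz. Then, with the minimum taken over cell-based policies,
\[
\underline{\mathcal J}\le\min_\mu\mathcal J(\mu)\le\mathcal J(\mu^*)\le\overline{\mathcal J}.
\]
The gap $\overline{\mathcal J}-\underline{\mathcal J}$ obeys each estimate of Corollary~\ref{cor:rates} whose hypothesis holds for all actions, with constants that also depend on $|\tilde U|$, $L_g$, $\osc g$ and $\beta$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:control}. \qed

\section{Examples}\label{sec:examples}

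\subsection{A chain with explicit constants}

Let $d=1$, $q_0=1$ and $q(x,y)=1+\frac12(2x-1)(2y-1)$, so that $L=1$, $\frac12\le q\le\frac32$ and $\gamma(P)\le\frac14$. On a uniform grid with $N\ge10$ and $r=1$, we have $M=(3+\delta^2)/2$, $H\le0.41$, $\Gamma\le1.88$ and $\tau\le1.54$. Hence $b_i\le\delta^2/3$, $s_i\le1.18\,\delta$ and $c_i\le0.341\,\delta^2$, which gives
\[
W\le1.02\,(K+1)\,\delta^2 .
\]
By Remark~\ref{rem:compare}, the local method of~\cite{ZDA} has gap at least $(K+1)\log(1+\delta/3)$. A gap of $10^{-4}$ per stage is reached with $101$ cells by Thm.~\ref{thm:main}, whereas that method needs more than $3300$.

\subsection{Gaussian and triangular noise}

The clipped Gaussian model in \cite[Sec.~5.1]{ZDA} has positive Lipschitz densities, so its gap is $O(K\delta^2)$. The driving model in \cite[Sec.~5.2]{ZDA} has triangular transition densities, which vanish linearly at the ends of their supports and satisfy the hypothesis of Corollary~\ref{cor:rates}(ii). If the initial density is Lipschitz and satisfies it too, then $\mu^*$ is within $O(\delta^2\log(1/\delta))$ of the best cell-based policy for each fixed horizon.

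\section{Conclusions and Discussion}\label{sec:conc}

For systems with Lipschitz densities, cell averages certify trajectory entropy at a higher order than the interval method of~\cite{ZDA}, and Thms.~\ref{thm:instance} and~\ref{thm:worst} show that this order is the best these data permit. We have not optimized the constants, so on coarse grids it may help to intersect our bounds with those of~\cite{ZDA}. We do not know whether an efficient method can remove the factor $\tau$ between $W$ and $W^*$. Errors in computing $P$, and comparison with policies that vary inside a cell, are not treated.

\appendix
\part*{Appendix}

\section{Cell inequality (Lemma~\ref{lem:cell})}\label{apx:cell}

Let $Z$ be uniform on $B$. Then $|f(z)-m|\le L\sum_j\E|z_j-Z_j|\le na/2$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} states that $\Var f(Z)\le\frac12\sum_j\E(f(Z)-f(Z^{(j)}))^2$, where $Z^{(j)}$ has its $j$-th coordinate resampled independently. Each expectation is at most $a^2/6$, so $\Var_Bf\le na^2/12$.

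If $f\ge0$, then also $\av{f^2}_B\le m(m+na/2)$, so $\Var_Bf\le v_n(m)$. If $m=0$, then $f=0$. Otherwise, convexity of $\eta$ and Jensen's inequality under the density $f/m$ give
\[
0\le\av{\eta(f)}_B-\eta(m)=m\Big\langle\frac fm\log\frac fm\Big\rangle_B\le m\log\frac{\av{f^2}_B}{m^2}\le\psi_n(m).
\]
\qed

From $t/(1+t)\le\log(1+t)\le t$ and $v_{2d}(m)\le dam$, we also obtain
\begin{equation}\label{eq:psi}
\frac{v_{2d}(m)}{m+da}\le\psi_{2d}(m)\le\min\Big\{da,\ \frac{da^2}{6m},\ m\log\Big(1+\frac{da}m\Big)\Big\}.
\end{equation}
In particular, $b_i\le da$.

\section{Variation within a cell (Lemma~\ref{lem:var})}\label{apx:var}

Summing Lemma~\ref{lem:cell} over the boxes $\cX_i\times\cX_j$, $j\in X$, with weights $\lambda_j$ gives $0\le\av h_i-\ell_i\le b_i$.

Let $\bar q=m_{ij}$ on $\cX_i\times\cX_j$. To avoid the infinite slope of $\eta$ at zero, we pass to square roots. Put $F(u):=\eta(u^2)-u^2$. Since $q(x,\cdot)$ and $\bar q(x,\cdot)$ both integrate to one,
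\[
h(x)-\ell_i=\int\big(F(\sqrt q)-F(\sqrt{\bar q})\big)\,dy,\qquad x\in\cX_i .
\]
The derivative $F'(u)=4u\log u$ is bounded in absolute value by $4/e$ on $[0,1]$, and by $2Hu$ on $[1,\sqrt M]$. So $F'(u)^2\le16e^{-2}+4H^2(q+\bar q)$ for $u$ between $\sqrt q$ and $\sqrt{\bar q}$, and this bound integrates over $y$ to $\Gamma^2$. The mean value theorem and Cauchy--Schwarz give
\[
(h(x)-\ell_i)^2\le\Gamma^2\int(\sqrt q-\sqrt{\bar q})^2\,dy\le\Gamma^2\int q\log(q/\bar q)\,dy,
\]
where the last step is the standard comparison of Hellinger distance and KL divergence~\cite{Gibbs}. The last integral has mean $\av h_i-\ell_i$ over $x\in\cX_i$. Hence
\begin{equation}\label{eq:varh}
\Var_ih\le\Gamma^2b_i .
\end{equation}

Next, $|q-\bar q|\le da$, so the two kernels differ by at most $da/2$ in total variation at every $x$. By telescoping, their $r$-step kernels differ by at most $rda/2$. The $r$-step kernel of $\bar q$ has Dobrushin coefficient $\gamma(P^r)$, so $|\gamma(Q^r)-\gamma(P^r)|\le rda$. In particular, $\osc Q^rf\le\gamma_r\osc f$ for bounded $f$. As $0\le h\le H$,
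\[
\osc\cV_k\le\sum_{t=0}^{K-1}\osc Q^th\le H\sum_{t=0}^{K-1}\gamma_r^{\lfloor t/r\rfloor}\le H\tau .
\]
For bounded $f$, subtracting the midpoint of its range shows that $Qf$ is Lipschitz with constant $\frac12L\osc f$. By Lemma~\ref{lem:cell}, $Q\cV_{k+1}$ therefore has standard deviation at most $\frac12\sigma H\tau$ on every cell. The claim follows from~\eqref{eq:chain}, \eqref{eq:varh} and the triangle inequality in $L^2$. \qed

\section{Averaged abstraction bounds (Thm.~\ref{thm:main})}\label{apx:main}

For $i\in X$, let $q_i(y):=\av{q(\cdot,y)}_i$. For every $i\in X\cup\{0\}$, the function $q_i$ is nonnegative, is $L$-Lipschitz, and has mean $m_{ij}$ on $\cX_j$. We have the identity
\begin{equation}\label{eq:cov}
\int q_i\cV_k=\sum_jP_{ij}\av{\cV_k}_j+\sum_j\lambda_j\Cov_j(q_i,\cV_k).
\end{equation}
By Cauchy--Schwarz and Lemmas~\ref{lem:cell} and~\ref{lem:var}, the last sum is at most $c_i$ in absolute value. It vanishes for $k=K$. Averaging~\eqref{eq:chain} over $\cX_i$ thus gives
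\[
-c_i\le\av{\cV_k}_i-\ell_i-\sum_jP_{ij}\av{\cV_{k+1}}_j\le b_i+c_i,
\]
where $c_i$ can be dropped for $k=K-1$. Since $\psi_d\le\psi_{2d}$, we likewise have
\[
-c_0\le\KL(T\|U)-\ell_0-\sum_j\pi_j\av{\cV_0}_j\le b_0+c_0 .
\]
Multiply the former inequality by $(\pi^\top P^k)_i$, sum over $i$ and $0\le k<K$, and add the latter. The value terms telescope, leaving $\underline B\le\KL(T\|U)\le\overline B$.

To estimate $W=\cE+2\Sigma_{K-1}(c)$, use $v_d\le v_{2d}$ and~\eqref{eq:psi} to get
\[
2\sqrt{v_d(m_{ij})\,b_j}\le\psi_{2d}(m_{ij})+(m_{ij}+da)\,b_j .
\]
Together with $v_d\le\sigma^2$ and $b_j\le da$, this yields
\begin{equation}\label{eq:c}
2c_i\le\Gamma\Big(b_i+\sum_jP_{ij}b_j+d^2a^2\Big)+\sigma^2H\tau .
\end{equation}
Applying $\Sigma_{K-1}$ to $b_i$, or to $\sum_jP_{ij}b_j$, gives at most $\cE$. Also $\Sigma_{K-1}(1)=K$. This proves~\eqref{eq:width}.

Finally, let $a\le1$. The cells $j$ with $m_{ij}\ge\frac12$ carry probability at least $\frac12$ in row $i$, so their total volume is at least $1/(2M)$. On these cells $v_{2d}(m_{ij})=da^2/6$, and~\eqref{eq:psi} gives $\psi_{2d}(m_{ij})\ge da^2/(6M)$. So $b_i\ge da^2/(12M^2)$ for every $i$. The remaining claims follow from this, \eqref{eq:width} and $\tau\ge1$. \qed

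\section{Convergence rates (Corollary~\ref{cor:rates})}\label{apx:rates}

Put $\bar b:=b_0+\sum_{i\in X}\lambda_ib_i$. Since $(\pi^\top P^k)_i\le M\lambda_i$, \eqref{eq:width} gives
\begin{equation}\label{eq:bbar}
W\le CK(\bar b+\tau\delta^2).
\end{equation}
We estimate $\sum_i\lambda_ib_i=\iint\psi_{2d}(\bar q)$. The term $b_0$ is treated identically.

(i) The uniform estimate follows from $b_i\le da$. Moreover, $\psi_{2d}(m)=a\,\Xi(m/a)$, where $\Xi(t)=t\log(1+\min\{d/6,dt\}/t^2)$ is bounded and tends to zero at both $0$ and $\infty$. At a point where $q>0$, we have $\bar q/a\to\infty$. By Rademacher's theorem, almost every zero of $q$ is an interior point of differentiability. The gradient vanishes there because $q\ge0$, so $\bar q/a\to0$. Dominated convergence gives $\bar b=o(\delta)$, and $\tau\le K$.

(ii) On cells with $m_{ij}\ge2da$, we have $da\le q\le\frac32m_{ij}$. By~\eqref{eq:psi} and the layer-cake formula, they contribute at most
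\[
\frac{da^2}4\iint_{\{q\ge da\}}\frac1q\le C_\Lambda\delta^2\log(2/\delta).
\]
On the remaining cells $q\le3da$, so the integral $w$ of $q$ over them is at most $9\Lambda d^2a^2$. The function $m\log(1+da/m)$ is concave, increasing and zero at $0$. By Jensen's inequality, these cells contribute at most $w\log(1+da/w)\le C_\Lambda\delta^2\log(2/\delta)$.

(iii) Here $b_i\le da^2/(6\underline q)$. Also $P_{ij}\ge\underline q\lambda_j$ implies $\gamma(P)\le1-\underline q$, so $\tau\le2/\underline q$. \qed

\section{Optimality for each system (Thm.~\ref{thm:instance})}\label{apx:instance}

Take $\delta_0$ small enough that $a\le\frac12$. By Thm.~\ref{thm:main}, only $W^*\ge c_*\cE$ needs proof. We first move some mass into the interior of every cell, and then concentrate it at a random location. Neither step changes $(\pi,P)$. The \emph{core} of a cube is the concentric cube with one third of its side. Put $\epsilon:=\vartheta/10$ and $\omega:=(\epsilon/2)^{2d}$.

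\subsection{Moving mass to the cores}

Rescale a grid interval to $[0,1]$. Let $\Theta$ and $\chi$ be the piecewise linear functions whose values at $0,\frac13,\frac23,1$ are $0,1,0,1$ and $0,1,1,0$, respectively. The map $\Theta$ preserves Lebesgue measure, and $\int\chi=\frac23$. Define
\[
\mathsf Sf:=(1-\chi)\,(f\circ\Theta)+\chi\,\hat f,\qquad \hat f:=\tfrac32\int_0^1\chi\,(f\circ\Theta).
\]
This linear operator is positive, and it preserves constants, integrals and endpoint values. If $f\ge0$, then on the core $\mathsf Sf=\hat f\ge\frac12\int f$. The formula $(\mathsf Sf)'=(1-\chi)(f\circ\Theta)'+\chi'(\hat f-f\circ\Theta)$ shows that $\mathsf S$ multiplies Lipschitz constants by at most $6$.

Apply $\mathsf R:=(1-\epsilon)I+\epsilon\mathsf S$ on every grid interval and in every coordinate, to obtain
\[
q_0^\flat:=\mathsf R^{\otimes d}q_0,\qquad q^\flat:=\mathsf R^{\otimes2d}q .
\]
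These functions are continuous, since endpoint values are preserved. Since $\mathsf R$ preserves constants and cell integrals, they are an initial and a transition density with the same $(\pi,P)$. Averaging in one coordinate does not increase the Lipschitz constant in another. Their Lipschitz constant is therefore at most $(1+5\epsilon)(1-\vartheta)L\le(1-\vartheta/2)L$.

Tensorizing the lower bound on the core gives $q^\flat\ge\omega m_{ij}$ on the core of $\cX_i\times\cX_j$, and $q_0^\flat\ge\omega m_{0j}$ on the core of $\cX_j$. Let $\rho_k$ be the density of $x_k$ in this system, and let $p_k(i):=\int_{\cX_i}\rho_k$. Each $\rho_k$ is $\mathsf R^{\otimes d}$ applied to a nonnegative function, so
\begin{equation}\label{eq:core}
\rho_k\ge\sqrt\omega\,p_k(i)/\lambda_i\quad\text{on the core of }\cX_i .
\end{equation}

\subsection{A random perturbation}

Fix a cell $B=\cX_i\times\cX_j$ with $m=m_{ij}>0$. Cells with $m=0$ are left unchanged. Put
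\[
\nu:=\max\{2,\lceil\sqrt{a/m}\,\rceil\},\qquad A:=\omega\min\{m,a\},
\]
so that $A\nu^2\le4\omega a$. Cut the core of $B$ along the coordinate $y_1$ into congruent slabs $B_1,\dots,B_\nu$. Let $\zeta_z$ be the product of the unit-height symmetric tents over the sides of $B_z$, so that $\av{\zeta_z}_B=6^{-2d}/\nu$. For $Z$ uniform on $\{1,\dots,\nu\}$, add to $q^\flat$ the function
\[
\xi_Z:=A\Big(\nu\zeta_Z-\sum_z\zeta_z\Big).
\]
It vanishes outside the core, has expectation zero at every point, and has zero $y$-integral for every $x$. It satisfies $-\omega m\le\xi_Z$ and $|\xi_Z|\le a$. Its Lipschitz constant is at most $6A\nu^2/\delta\le24\omega L\le\vartheta L/2$.

Do this independently in all cells, and likewise, in $d$ coordinates, for $q_0^\flat$. Every outcome $(\tilde q_0,\tilde q)$ is a system in $\mathbb M_L$ with abstraction $(\pi,P)$.

\subsection{The gain on one cell}

Let $D(t,u):=t\log(t/u)-t+u\ge0$. Since $\E\tilde q=q^\flat$, the gain
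\[
G:=\E\,\eta(\tilde q)-\eta(q^\flat)
\]
equals $\E D(\tilde q,q^\flat)$ on the core of $B$, and it is zero on the rest of $B$. Put
\[
u:=\E\av{q^\flat\mathbf 1_{B_Z}}_B\le\frac m\nu,\qquad
w:=\E\av{\xi_Z\mathbf 1_{B_Z}}_B=6^{-2d}A\,\frac{\nu-1}\nu\ge\kappa\min\{m,a\},
\]
where $\kappa:=6^{-2d}\omega/2\le1$. The function $D$ is jointly convex and positively homogeneous. Restricting to the slab $B_Z$ and applying Jensen's inequality gives
\[
\av G_B\ge D(u+w,u)\ge\frac w2\log\Big(1+\frac wu\Big)\ge\frac w2\log\Big(1+\frac{w\nu}m\Big).
\]
The middle step is equivalent to $\log(1+t)\ge2t/(2+t)$ for $t\ge0$.

Now use $\log(1+\kappa t)\ge\kappa\log(1+t)$. If $m\ge a$, the last expression is at least $\frac12\kappa^2a\log(1+a/m)\ge\kappa^2a^2/(4m)$. If $m<a$, it is at least $\frac12\kappa^2m\log(1+\sqrt{a/m})\ge\frac14\kappa^2m\log(1+a/m)$. In both cases, \eqref{eq:psi} gives
\begin{equation}\label{eq:gain}
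\av G_B\ge\kappa_1\psi_{2d}(m),\qquad \kappa_1:=\kappa^2/(4d).
\end{equation}
The same calculation gives $\E\int\eta(\tilde q_0)-\int\eta(q_0^\flat)\ge\kappa_1b_0$.

\subsection{Summing along trajectories}

For $0\le k<K$, the $k$-th transition term of $\KL(\tilde T\|U)$ is the integral over $(x_0,\dots,x_{k+1})$ of the product of the factors
\[
\tilde q_0(x_0),\quad \tilde q(x_0,x_1),\ \dots,\ \tilde q(x_{k-1},x_k),\quad \eta(\tilde q(x_k,x_{k+1})).
\]
These are independent when $x_0,\dots,x_k$ lie in distinct cells, which fails only on a set of measure at most $K^2\delta^d$. On that set, each factor is bounded by $C$ and lies within $Ca\log(1/a)$ of its expectation. Expand the product around the expectations of the factors. The terms of first order have mean zero, so the expected product differs from the product of expectations by $O(a^2\log^2(1/a))$. Here and below, implied constants depend only on $d,L,K$.

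The expected $k$-th term is thus $\iint\rho_k(x)\,\E\,\eta(\tilde q(x,y))\,dx\,dy+O(\delta^da^2\log^2(1/a))$. Using $G\ge0$, \eqref{eq:core} and~\eqref{eq:gain}, we obtain
\begin{equation}\label{eq:sum}
\E\KL(\tilde T\|U)-\KL(T^\flat\|U)\ge\kappa_1\sqrt\omega\Big(b_0+\sum_{k<K}\sum_ip_k(i)b_i\Big)-O\big(\delta^da^2\log^2(1/a)\big).
\end{equation}

It remains to replace $p_k$ by $\pi^\top P^k$. The function $\rho_k$ is $L$-Lipschitz, and $\phi_j(x):=\int_{\cX_j}q^\flat(x,y)\,dy$ is $L\lambda_j$-Lipschitz. By Lemma~\ref{lem:cell},
\[
\Big|p_{k+1}(j)-\sum_ip_k(i)P_{ij}\Big|=\Big|\sum_i\lambda_i\Cov_i(\rho_k,\phi_j)\Big|\le\sigma^2\lambda_j .
\]
So $\|p_k^\top-\pi^\top P^k\|_1\le k\sigma^2$, and the bracket in~\eqref{eq:sum} is at least $\cE-K^2\sigma^2da$.

Both error terms are $o(a^2)$ uniformly in $\mathcal M$, whereas $\cE\ge a^2/C$ by Thm.~\ref{thm:main}. For $\delta\le\delta_0(d,L,K,\vartheta)$, the right side of~\eqref{eq:sum} is therefore at least $\frac12\kappa_1\sqrt\omega\,\cE$. Some outcome is at least as large as the expectation, which proves the theorem with $c_*=\frac12\kappa_1\sqrt\omega$. \qed

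\section{Optimal worst-case gap (Thm.~\ref{thm:worst})}\label{apx:worst}

The upper estimate follows from Corollary~\ref{cor:rates}(i) and $0\le\KL(T\|U)\le(K+1)H$. For the lower estimate it suffices to take $d=1$, since the densities may be extended as constants in all other coordinates.

Let $\alpha$ and $\alpha_*$ be the symmetric triangular densities on $[0,\frac18]$ and $[\frac58,1]$. By scaling, $\int\eta(\alpha)-\int\eta(\alpha_*)=\log3>1$. Let $Y$ be the union of the cells contained in $[\frac18,\frac12]$, so that $\lambda(Y)\ge\frac14$ for $N\ge16$. Let $t_1$ and $t_2$ consist of symmetric tents of height $\delta$ on the left and right halves of these cells, respectively. With $\kappa:=\delta\lambda(Y)/2$, the densities
\[
\alpha_1:=(1-\kappa)\alpha+t_1+t_2,\qquad \alpha_2:=(1-\kappa)\alpha+2t_2
\]
have equal cell masses. The numbers $h_n:=\int\eta(\alpha_n)$ satisfy $h_2-h_1=\kappa\log2$. As $h_1\to\int\eta(\alpha)$ when $\delta\to0$, we have $h_1-\int\eta(\alpha_*)\ge1$ for all $N$ above an absolute constant $N_0$.

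Let $w$ equal $t_1$ on $[0,\frac12]$, rise linearly from $0$ to $1$ on $[\frac12,\frac58]$, and equal $1$ on $[\frac58,1]$. For $n\in\{1,2\}$, system $n$ has initial density $\alpha_n$ and transition density
\[
(1-w(x))\,\alpha_n(y)+w(x)\,\alpha_*(y).
\]
Both systems are $256$-Lipschitz, and they have the same $(\pi,P)$.

In system 2, $w\alpha_2=0$. The states are therefore independent with density $\alpha_2$, and the divergence is $(K+1)h_2$.

In system 1, put $p:=\int w\alpha_1=\int t_1^2=\lambda(Y)\delta^2/6$. Induction gives $\E\,w(x_k)=1-(1-p)^{k+1}$, and convexity of $\eta$ gives $h(x)\le h_1-w(x)$. The two divergences thus differ by at least
\[
(K+1)\kappa\log2+\sum_{k=1}^K\big(1-(1-p)^k\big)\ge\frac{\log2}{8}K\delta+\frac{1-e^{-1}}2K\min\{1,Kp\}.
\]
Since $p\ge\delta^2/24$, the result follows. \qed

\section{First-order barrier for IMCs (Thm.~\ref{thm:imc})}\label{apx:imc}

Again take $d=1$. Let $\chi$ be the symmetric unit-height tent on each cell. For $n\in\{1,2\}$, let
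\[
q_0=1,\qquad q(x,y)=1+\theta_n(x)(2y-1),\qquad \theta_n:=\tfrac14+\delta\chi^n .
\]
These kernels are $4$-Lipschitz and take values in $[\frac12,\frac32]$. Both functions $\theta_n$ have range $[\frac14,\frac14+\delta]$ on every cell, so the two IMCs coincide.

We have $h(x)=F(\theta_n(x))$, where $F(\theta):=\frac12\int_{-1}^1\eta(1+\theta u)\,du$. For $\theta\in[\frac14,\frac12]$,
\[
F'(\theta)=\frac12\int_0^1u\log\frac{1+\theta u}{1-\theta u}\,du\ge\frac\theta3\ge\frac1{12}.
\]
The density of each $x_k$ is $1$ plus a multiple of $2x-1$, and $h(x)=h(1-x)$. Hence $\KL(T\|U)=K\int_0^1F(\theta_n(x))\,dx$. Since $\int(\chi-\chi^2)=\frac16$, the two values differ by at least $K\delta/72$. \qed

\section{Certified near-optimality (Thm.~\ref{thm:control})}\label{apx:control}

Fix a cell-based policy $\mu$. On $\cX_i$, its value function satisfies
\[
\cV_k=g(\cdot,u)+\beta h^u+Q^u\cV_{k+1},\qquad u=\mu_k(i).
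\]
Any two densities $q^u(x,\cdot)$ and $q^{u'}(x',\cdot)$ are within $\gamma_1$ in total variation. So $\osc\cV_k\le\osc g+|\beta|H+\gamma_1\osc\cV_{k+1}$, and hence $\osc\cV_k\le\tau(\osc g+|\beta|H)$. The action is constant on each cell, and the Lipschitz estimate for $Q^uf$ in Appendix~\ref{apx:var} needs only that $f$ be bounded. Lemma~\ref{lem:cell} and~\eqref{eq:varh} thus give $\Var_j\cV_k\le s_j^2$.

By~\eqref{eq:cov} and the same telescoping as before, $\mathcal J(\mu)$ lies between the expected total costs of $\mu$ in the finite MDP with stage costs $\underline f$ and $\overline f$. Value iteration minimizes these two costs, which proves the stated inequalities.

For the gap, evaluate the upper cost at a policy that minimizes the lower cost. This bounds $\overline{\mathcal J}-\underline{\mathcal J}$ by an expected sum of the terms $|\beta|b^u_i+2c^u_i$, under state probabilities that are at most $M\lambda_i$. Put $\bar b:=b_0+\sum_u\sum_{i\in X}\lambda_ib^u_i$. The derivation of~\eqref{eq:c} gives
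\[
2c^u_i\le|\beta|\Gamma\big(b^u_i+M\bar b+d^2a^2\big)+\sigma^2\big(2L_g/L+\tau(\osc g+|\beta|H)\big).
\]
So~\eqref{eq:bbar} holds for $\overline{\mathcal J}-\underline{\mathcal J}$, with a constant that also depends on $L_g$, $\osc g$ and $\beta$. The estimates of Appendix~\ref{apx:rates} apply to each action. \qed

\end{document}
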